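\documentclass{amsart}
\usepackage{amsmath,amssymb,braket}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Quantum neural networks with linear parameters]{Jackson's inequality for quantum neural networks\\ whose parameters are linear in the target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quantum neural networks (QNNs) satisfy Jackson's inequality because they can output Jackson's trigonometric polynomial. This polynomial is linear in the target function, but the angles that implement it come from a nonlinear factorization. We show that the angles can be linear too. We construct single-qubit QNNs in which every angle is a constant plus a fixed multiple of the real or imaginary part of one Fourier coefficient of the target. For targets bounded by $\rho<1$, the output needs no rescaling. On univariate functions with a bounded $k$-th derivative, these networks asymptotically attain the smallest worst-case error of all QNNs with the same number of data uploads, including the exact constant. In $d$ variables, one qubit and $\mathcal O(\epsilon^{-d/k})$ parameters give accuracy $\epsilon$, which is optimal for linear parameters. Without any smoothness, linearity costs at most a polylogarithmic factor in depth.
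\end{abstract}

\maketitle

\section{Introduction}

A quantum neural network (QNN) alternates gates that upload an input with trainable rotations. Much of its approximation theory rests on quantum signal processing \cite{LC,GSLW}. In particular, one qubit and $2N$ uploads can output any trigonometric polynomial of degree $N$ that is bounded by one \cite{YYLW,WZYW}. Error bounds for multi-qubit QNNs on H\"older classes are given in \cite{Yu}, and \cite{PS} shows that one qubit is universal in any number of variables.

For periodic functions, Neufeld, Schmocker and Tran \cite{NST} combine quantum signal processing with Jackson's inequality. A function $f$ with $k$ bounded derivatives is approximated to accuracy $\epsilon$ with $\mathcal O(\epsilon^{-1/k})$ parameters on one qubit. In $d$ variables they use $\mathcal O(\epsilon^{-(d+1)/k})$ parameters on $\mathcal O(\log(1/\epsilon))$ qubits.

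Their algorithm has two steps. The first multiplies the Fourier coefficients of $f$ by fixed numbers. The second, called \emph{angle finding}, converts the resulting polynomial into rotation angles. It amounts to inverting a nonlinear Fourier transform \cite{AMT}. Efficient algorithms exist \cite{Haah,NSYL}, but they must be run again whenever $f$ changes, for instance at each time in the heat equation example of \cite{NST}. This suggests a question:
\begin{center}
\emph{Can the angles of the QNN be linear in $f$, as Jackson's polynomial is, and at what cost?}
\end{center}

The output of a QNN is nearly linear in small angles. In magnetic resonance this is the small-tip-angle approximation \cite{PNM1}. One could therefore implement $f/c$ for a very large $c$ and multiply the output by $c$, but sampling then takes $c^2$ times as many measurements. We require outputs of full size. Large rotations can be composed from small ones, as in the pulses of \cite{PNM2} and the splitting methods of Oswald and Shingel \cite{OS1,OS2}. There the angles are linear in the logarithm of the target matrix, and the rate in \cite{OS2} misses Jackson's by an arbitrarily small power of the degree. Alase \cite{Alase} avoids angle finding by loading function values through logarithmically many ancilla qubits. Closed formulas for the angles are known for special polynomials \cite{MF,BW}.

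We show that on smooth univariate functions linearity asymptotically costs nothing. Depth $2N+o(N)$ suffices to reproduce a Jackson polynomial of degree $N$, up to the \emph{square} of Jackson's bound and logarithmic factors. Hence linear parameters attain the optimal approximation constant. The same single-qubit construction works in every dimension. To our knowledge, Jackson's order was not previously known to be attainable with linear parameters, one qubit and bounded rescaling.

The proof separates low and high frequencies. The low frequencies are few, so we can afford to cancel their nonlinear effects inside the circuit. The high frequencies are small, so they act linearly, but with a gain that depends on the low frequencies. We visit them twice, on the way out and on the way back, and let the two visits interfere so that the gain is exactly one. A change of basis makes it enough to visit half of the frequencies, which pays for the second visit.

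\subsection{Notation}

Let $C_{2\pi}(\mathbb R^d)$ be the space of real continuous functions that are $2\pi$-periodic in each variable, with norm $\|\cdot\|_\infty$ and Fourier coefficients $\widehat f(\bn)$. For $\bN\in\mathbb N^d$, put
\[
\Gamma_\bN:=\{\bn\in\mathbb Z^d:|n_j|\le N_j\text{ for all }j\},\qquad \fn:=|\Gamma_\bN|=\prod_{j=1}^d(2N_j+1).
\]
The real trigonometric polynomials with frequencies in $\Gamma_\bN$ form a space $\cP_\bN$ of dimension $\fn$. We write $E_M(f)$ for the distance from $f$ to the functions in $C_{2\pi}(\mathbb R^d)$ that are trigonometric polynomials of degree at most $M$ \emph{in the variable $x_1$}. The modulus of continuity of $f$ in $x_j$ is $\omega_j(f,\cdot)$.

The Pauli matrices are $X,Y,Z$, and $R_P(t):=e^{-\ii tP/2}$ for $P\in\{X,Y,Z\}$. Put $\sigma:=\ket0\bra1$ and $\ket+:=(\ket0+\ket1)/\sqrt2$. Then
\begin{equation}\label{eq:pauli}
X=\sigma+\sigma^\dagger,\qquad \ii Y=\sigma-\sigma^\dagger,\qquad R_Z(-t)\,\sigma R_Z(t)=e^{\ii t}\sigma .
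\end{equation}
Matrices carry the operator norm, and products are written from left to right. The constants $c,C>0$ may change between occurrences.

\subsection{Outline}

Section~\ref{sec:qnn} defines linear QNNs and Section~\ref{sec:main} states the results. Section~\ref{sec:net} describes the network and applies it to the heat equation. Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain the proofs.

\section{Construction of linear quantum neural networks}\label{sec:qnn}

\subsection{Single-qubit QNN}

A single-qubit QNN of depth $L$ with input $\bx\in\mathbb R^d$ is a product
\begin{equation}\label{eq:qnn}
U(\bx)=R_X(\theta_0)R_Y(\phi_0)\Big(\prod_{l=1}^L R_Z(x_{j_l})R_X(\theta_l)R_Y(\phi_l)\Big)R_Z(\varphi),
\end{equation}
where $j_l\in\{1,\dots,d\}$. The gates $R_Z(x_{j_l})$ are the \emph{uploads}. There are $2L+3$ angles, and the output is $\bra0U(\bx)\ket0$.

For $d=1$ these are the networks of \cite[(2.1)]{NST} in different coordinates. Indeed, by Euler's decomposition, and because $R_Z$ gates commute with uploads, both families consist of all products $A_0\prod_{l=1}^L R_Z(x)A_l$ with $A_l\in SU(2)$.

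\subsection{Linear QNN}

A \emph{linear QNN} is a map $f\mapsto U_f$ into the networks \eqref{eq:qnn} in which $L$ and the $j_l$ are fixed and every angle is an affine functional of $f$. Its output is denoted by $F_f(\bx):=\bra0U_f(\bx)\ket0$. We call it \emph{diagonal} if $\varphi=0$ and every other angle has the form
\begin{equation}\label{eq:diag}
a+b\re\widehat f(\bn)\qquad\text{or}\qquad a+b\im\widehat f(\bn),
\end{equation}
where $a,b\in\mathbb R$ and $\bn\in\mathbb Z^d$ depend on the gate but not on $f$. Applying a real Fourier multiplier to $f$ first preserves this form.

A \emph{word} of length $m$ is a product of $m$ letters. Each letter is an upload, or a gate $R_X$ or $R_Y$ with an angle of the form \eqref{eq:diag}. Every constant matrix in $SU(2)$ is a word of length $3$. Since
\begin{equation}\label{eq:flip}
R_Z(-x_j)=R_Y(\pi)R_Z(x_j)R_Y(-\pi),
\end{equation}
the inverse of a word of length $m$ is a word of length at most $3m$.

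\begin{lemma}\label{lem:words}
Replacing some uploads of a diagonal QNN by their inverses gives a diagonal QNN of the same depth. The product of diagonal QNNs of depths $L$ and $L'$ is a diagonal QNN of depth $L+L'+2$. In particular, a word of length $m$ is a diagonal QNN of depth at most $3m$.
\end{lemma}

\begin{proof}
The outer factors in \eqref{eq:flip} are absorbed by the neighboring gates, because
\[
R_X(\theta)R_Y(\phi)R_Y(\pi)=R_X(\theta)R_Y(\phi+\pi),\qquad R_Y(-\pi)R_X(\theta)R_Y(\phi)=R_X(-\theta)R_Y(\phi-\pi).
\]
This proves the first claim. For the second, insert $I=R_Z(x_1)R_Z(-x_1)$ between the two networks. The third follows since a letter is a diagonal QNN of depth at most one.
\end{proof}

The same argument writes any word in the $R_YR_Z$ coordinates of \cite{NST}, with affine angles. Thus our upper bounds also hold in those coordinates, with the depth multiplied by an absolute constant.

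\section{Main results}\label{sec:main}

We fix $\rho\in(0,1)$ and consider targets with $\|f\|_\infty\le\rho$. Targets bounded by $B$ are covered by rescaling the output by $B/\rho$.

\subsection{Implementation of trigonometric polynomials}

The first result replaces angle finding.

\begin{theorem}\label{thm:poly}
There exists $C=C(d,\rho)$ with the following property. For every $\bN\in\mathbb N^d$, $M\in\{1,\dots,N_1\}$ and $\epsilon\in(0,\frac12]$ there is a diagonal QNN of depth at most
\[
\fn\Big(1+C\,\frac{M}{N_1}\log^3\frac{\fn}{\epsilon}\Big)
\]
such that every $T\in\cP_\bN$ with $\|T\|_\infty\le\rho$ satisfies
\begin{equation}\label{eq:poly}
\|T-F_T\|_\infty\le\epsilon+C(\log\fn)^4\,E_M(T)^2 .
\end{equation}
\end{theorem}

\begin{remark}[\textbf{Arbitrary polynomials}]\label{rem:all}
For $M=N_1$ the last term vanishes. So one diagonal QNN of depth $\mathcal O(\fn\log^3(\fn/\epsilon))$ implements \emph{every} $T\in\cP_\bN$ with $\|T\|_\infty\le\rho$ to accuracy $\epsilon$. No linear QNN is exact on this set. Indeed, $t\mapsto F_{tT}(\bx)$ is bounded and analytic on $\mathbb R$, so it cannot equal $tT(\bx)$ on an interval unless $T(\bx)=0$.
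\end{remark}

\subsection{Approximation rates for univariate functions}

For $k\in\mathbb N$ and $R>0$, let $\mathcal W^k_d(R,\rho)$ consist of all $f\in C_{2\pi}(\mathbb R^d)$ with $\|f\|_\infty\le\rho$ such that, for each $j$, the derivative $\partial_j^{k-1}f$ is continuous and $R$-Lipschitz in $x_j$. Favard's constant is
\[
\mathcal K_k:=\frac4\pi\sum_{j=0}^\infty\frac{(-1)^{j(k+1)}}{(2j+1)^{k+1}} .
\]

\begin{theorem}\label{thm:uni}
Fix $k,R,\rho$. For all sufficiently large $L$ the following hold.
\begin{enumerate}
\item[(i)] There is a diagonal QNN of depth at most $L$ with
\[
\sup_{f\in\mathcal W^k_1(R,\rho)}\|f-F_f\|_\infty\le\Big(1+\frac{C}{\log L}\Big)\,\mathcal K_kR\Big(\frac2L\Big)^k,\qquad C=C(k,R,\rho).
\]
\item[(ii)] There is $f\in\mathcal W^k_1(R,\rho)$ such that
\[
\big\|f-\lambda\bra0U\ket0\big\|_\infty\ge\mathcal K_kR\Big(\frac2{L+2}\Big)^k
\]
for every $\lambda\in\mathbb C$ and every circuit $U$, on any number of qubits, that consists of at most $L$ gates $R_Z(x)$ and arbitrary unitaries independent of $x$.
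\end{enumerate}
\end{theorem}

Part (ii) is a direct consequence of the classical lower bound for trigonometric polynomials. It shows that nonlinear parameters, more qubits and rescaling together cannot improve the leading constant in (i).

\subsection{Approximation rates for multivariate functions}

Let $\mathbf K\in\mathbb N_0^d$ and $N_1\ge\dots\ge N_d\ge2$, where the ordering only labels the variables. The Jackson polynomial used in \cite{NST} has degree at most $L_j:=\lceil\frac{K_j+3}2\rceil\lfloor\frac{N_j}2\rfloor$ in $x_j$. If the derivatives $\partial_j^{K_j}f$ are continuous, its error is at most a constant times
\[
\Omega(f):=\sum_{j=1}^d N_j^{-K_j}\,\omega_j\big(\partial_j^{K_j}f,1/N_j\big).
\]

\begin{theorem}\label{thm:multi}
Let $p>0$ and $\mathfrak l:=\prod_j(2L_j+1)$. There exist $C=C(d,\rho,\mathbf K,p)$ and a diagonal QNN of depth at most $(1+C/\log\mathfrak l)\,\mathfrak l$ such that every $f$ as above with $\|f\|_\infty\le\rho$ satisfies
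\begin{equation}\label{eq:multi}
\|f-F_f\|_\infty\le C\,\Omega(f)+C(\log\mathfrak l)^{8K_1+12}\,\Omega(f)^2+\mathfrak l^{-p}.
\end{equation}
Moreover, the smallest worst-case error on $\mathcal W^k_d(R,\rho)$ among linear QNNs of depth at most $L$ is of exact order $L^{-k/d}$ as $L\to\infty$, and diagonal QNNs attain this order.
\end{theorem}

\begin{remark}[\textbf{Complexity analysis}]
Accuracy $\epsilon$ on $\mathcal W^k_d(R,\rho)$ takes one qubit and $\mathcal O(\epsilon^{-d/k})$ gates. Given the Fourier coefficients, each angle costs one multiplication and one addition. The constants in \eqref{eq:diag} are tabulated once. This uses angle finding only for auxiliary polynomials of degree polylogarithmic in $1/\epsilon$, which do not depend on $f$.
\end{remark}

\begin{remark}[\textbf{Comparison with previous works}]
The multivariate circuit of \cite{NST} has $\mathfrak l$ branches, each containing $d$ single-qubit QNNs, and its output is rescaled by a factor of order $\mathfrak l$. Theorem~\ref{thm:multi} asymptotically uses one layer in place of each branch and removes the ancillas and this factor. The recent circuits of \cite{JWYZ} and \cite{WZDCG} need fewer uploads than ours when $d\ge2$, but they use work registers that grow with the degree. The former also uses angle finding in every branch, and its normalization can grow with the degree.
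\end{remark}

\begin{remark}[\textbf{Limitations}]
The bound \eqref{eq:multi} is $\mathcal O(\Omega(f))$ whenever $\mathfrak l^{-p}\le\Omega(f)\le(\log\mathfrak l)^{-8K_1-12}$. For rougher targets, or for exponentially small errors, we have only the overhead of Remark~\ref{rem:all}. We do not know whether depth $\mathcal O_\epsilon(\fn)$ suffices in that remark. The results are asymptotic, and the logarithmic powers have not been optimized.
\end{remark}

\section{The network and an example}\label{sec:net}

\subsection{Description of the network}

For distinct $\bn,\bn'\in\Gamma_\bN$, let $j$ be the first index with $n_j\ne n_j'$, and write
\[
\bn\prec\bn'\quad\text{if}\quad(-1)^{n_1+\dots+n_{j-1}}(n_j'-n_j)>0 .
\]
This total order runs through the box row by row in alternating directions. Changing $n_j$ by one reverses the order on the later coordinates, so consecutive elements differ by a unit vector. Also, $\bn\succ0$ if and only if $-\bn\prec0$.

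For $z\in\mathbb C$ let $P(z):=R_X(-2\im z)R_Y(-2\re z)$. For a complex trigonometric polynomial $H$ with frequencies in $\Gamma_\bN$, define the \emph{sweep}
\begin{equation}\label{eq:sweep}
S^+_H(\bx):=\prod_{\bn\in\Gamma_\bN}R_Z(-\bn\cdot\bx)\,P\big(\widehat H(\bn)\big)\,R_Z(\bn\cdot\bx),
\end{equation}
with the factors in increasing order. Let $S^-_H$ be the product in decreasing order. Adjacent $R_Z$ gates combine into one upload or its inverse, so a sweep has $\mathcal O(\fn)$ letters. It is a discrete form of the $k$-space trajectories of \cite{PNM1}.

Given $T\in\cP_\bN$, let $T_0$ be its de la Vall\'ee Poussin mean in $x_1$, and let $h:=T-T_0$. Thus
\[
\widehat{T_0}(\bn)=\min\{1,(2-|n_1|/M)_+\}\,\widehat T(\bn).
\]
Put $\rho_1:=(1+\rho)/2$ and $\kappa:=2/\sqrt{1-\rho_1^2}$, and define
\begin{equation}\label{eq:data}
H(\bx):=-\kappa\sum_{\bn\succ0}\widehat h(\bn)e^{\ii\bn\cdot\bx},\qquad g:=\arccos T_0,\qquad\psi:=\arccos\frac1{\kappa\sqrt{1-T_0^2}} .
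\end{equation}
The functions $g$ and $\psi$ are used only when $\|T_0\|_\infty\le\rho_1$. The model for our network is
\begin{equation}\label{eq:model}
W_T:=e^{\ii gY/2}\;e^{\ii\psi Z/2}\;S_H^+\;e^{-\ii\psi Z}\;S_H^-\;e^{\ii\psi Z/2}\;e^{\ii gY/2}.
\end{equation}
The angles in the two sweeps are linear in $T$. The five exponentials are nonlinear, but they involve only $T_0$. We will replace them by the words of Proposition~\ref{prop:core}, whose angles are again of the form \eqref{eq:diag}.

\subsection{The heat equation}

Let $u$ be the periodic solution of $\partial_tu=\Delta u$ with measurable initial value $u_0$, where $|u_0|\le\rho$, and fix $t_0>0$. Then $\widehat u(t,\bn)=e^{-t|\bn|^2}\widehat{u_0}(\bn)$. Truncating at degree $\mathcal O(\sqrt{\log(1/\epsilon)})$ causes an error of at most $\epsilon/2$ for all $t\ge t_0$. For small $\epsilon$, Remark~\ref{rem:all}, with $\rho_1$ in place of $\rho$, therefore gives one network of depth $\mathcal O(\log^{3+d/2}(1/\epsilon))$ that has accuracy $\epsilon$ for all such $u_0$ and all $t\ge t_0$. By \eqref{eq:diag}, each of its angles $\theta$ follows its own linear equation
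\[
\theta'(t)=-|\bn|^2\big(\theta(t)-a\big).
\]
So the heat equation can be solved directly in the parameters.

\section{Proof of Theorem~\ref{thm:poly}}\label{sec:proof1}

We first bound the nonlinear terms of a sweep. We then cancel them to high accuracy for the low-frequency part $T_0$. Finally, we compute the output of \eqref{eq:model}.

\subsection{Expansion of a sweep}

The obvious bound on a sweep involves $\sum_\bn|\widehat H(\bn)|$, which can exceed $\|H\|_\infty$ by a factor of order $\sqrt{\fn}$. The next lemma loses only a logarithm.

\begin{lemma}\label{lem:sweep}
There is $\Lambda=\Lambda(\bN)\in[1,C\log\fn]$ such that every complex trigonometric polynomial $H$ with frequencies in $\Gamma_\bN$ and every $\bx$ satisfy the following.
\begin{enumerate}
\item[(i)] $\big|\sum_{\bn\succ0}\widehat H(\bn)e^{\ii\bn\cdot\bx}\big|\le\Lambda\|H\|_\infty$.
\item[(ii)] For either sign, $\mathbb R\ni\tau\mapsto S^\pm_{\tau H}(\bx)$ extends to an entire function $I+\sum_{k\ge1}\tau^kA_k$ with
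\[
A_1=H(\bx)\sigma-\overline{H(\bx)}\sigma^\dagger,\qquad\|A_k\|\le(\Lambda\|H\|_\infty)^k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $\Gamma_\bN\times\Gamma_\bN$ we have
\[
\mathbf 1[\bn\prec\bn']=\sum_{j=1}^d\sum_{\pm}\Big(\prod_{i<j}\mathbf 1[n_i=n_i']\Big)\frac{1\pm(-1)^{n_1+\dots+n_{j-1}}}2\;\mathbf 1[1\le\pm(n_j'-n_j)\le2N_j].
\]
Each factor is the Fourier transform of a measure on the $2d$-dimensional torus. For the equality and parity factors it is a probability measure. For the last factor its total variation is the $L^1$-norm of a Dirichlet kernel, which is at most $C\log(2N_j+1)$. Products correspond to convolutions, so
\begin{equation}\label{eq:mu}
\mathbf 1[\bn\prec\bn']=\int e^{\ii(\mathbf u\cdot\bn+\mathbf v\cdot\bn')}\,d\mu(\mathbf u,\mathbf v),\qquad\|\mu\|\le C\log\fn .
\end{equation}
Put $\Lambda:=2(1+\|\mu\|)$. The sum in (i) equals $\int H(\bx+\mathbf v)\,d\mu$, which proves (i).

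By \eqref{eq:pauli}, $S^+_{\tau H}(\bx)=\prod_\bn e^{\tau B^1_\bn}e^{\tau B^2_\bn}$, where
\[
B^1_\bn:=\ii\im\widehat H(\bn)\,\big(e^{\ii\bn\cdot\bx}\sigma+e^{-\ii\bn\cdot\bx}\sigma^\dagger\big),\qquad
B^2_\bn:=\re\widehat H(\bn)\,\big(e^{\ii\bn\cdot\bx}\sigma-e^{-\ii\bn\cdot\bx}\sigma^\dagger\big).
\]
This gives the entire extension and the formula for $A_1$. The polynomials with coefficients $\re\widehat H(\bn)$ and $\ii\im\widehat H(\bn)$ are $\frac12\big(H(\mathbf y)\pm\overline{H(-\mathbf y)}\big)$. Since the matrices $B^e_\bn$ are antidiagonal, it follows that
\begin{equation}\label{eq:mod}
\Big\|\sum_\bn e^{\ii\mathbf w\cdot\bn}B^e_\bn\Big\|\le\|H\|_\infty\qquad(\mathbf w\in\mathbb R^d,\ e\in\{1,2\}).
\end{equation}

Expanding the exponentials shows that $A_k$ is a weighted sum of the products $B^{e_1}_{\bm_1}\cdots B^{e_k}_{\bm_k}$ with $\bm_1\preceq\dots\preceq\bm_k$. The weight lies in $[0,1]$. It depends only on $(e_1,\dots,e_k)$ and on which of the $k-1$ relations are strict.

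Fix these data, with $s$ strict relations. Represent the indicator of the $i$-th relation as an integral over $(\mathbf u_i,\mathbf v_i)$, using \eqref{eq:mu} if it is strict and a probability measure if it is an equality. Under the integrals, the sum over $\bm_1,\dots,\bm_k$ factors into $k$ sums of the form \eqref{eq:mod}, with $\mathbf w=\mathbf v_{i-1}+\mathbf u_i$ and $\mathbf v_0=\mathbf u_k=0$. These data thus contribute at most $\|\mu\|^s\|H\|_\infty^k$. Summing over them gives
\[
\|A_k\|\le2^k(1+\|\mu\|)^{k-1}\|H\|_\infty^k\le(\Lambda\|H\|_\infty)^k .
\]
For $S^-_{\tau H}$, exchange $\bn$ and $\bn'$ in \eqref{eq:mu}.
\end{proof}

\subsection{Implementation of the low frequencies}

We use quantum signal processing in the following form, and only for polynomials that do not depend on the target. It is \cite[Theorems~3 and~5]{GSLW} written in the variable $\cos(t/2)$.

\begin{proposition}\label{prop:qsp}
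Let $Q(t)=\sum_{|l|\le m}q_le^{\ii lt}$ have real coefficients and satisfy $|Q|\le1$ on $\mathbb R$. Then there are $\alpha_0,\dots,\alpha_{2m}\in\mathbb R$ with
\[
\bra+R_Z(\alpha_0)\prod_{l=1}^{2m}R_X(t)R_Z(\alpha_l)\ket+=Q(t)\qquad(t\in\mathbb R).
\]
\end{proposition}

\begin{lemma}\label{lem:phase}
Let $J\subset(0,\pi)$ be a compact interval, let $\chi$ be real-valued and analytic near $J$, and let $\delta\in(0,\frac12]$. There is a product $\Phi(t)$ of $\mathcal O_{J,\chi}(\log(1/\delta))$ factors, each equal to $R_X(t)$ or to a constant $R_Z$ gate, such that
\[
\|\Phi(t)-e^{\ii\chi(t)Z}\|\le\delta\qquad(t\in J).
\]
For $\chi(t)=w\sin t$ with $w\in\mathbb R$, the number of factors is $\mathcal O_J(|w|+\log(1/\delta))$.
\end{lemma}

\begin{proof}
Put $\eta:=\delta^2/54$. We first find $Q$ as in Proposition~\ref{prop:qsp} with $|Q-e^{\ii\chi}|\le3\eta$ on $J$.

Choose a compact interval $J'\subset(0,\pi)$ that contains $J$ in its interior and near which $\chi$ is analytic. Analytic functions on an interval admit geometrically convergent polynomial approximations. Hence there are real polynomials $a,b$ of degree $\mathcal O(\log(1/\eta))$ such that
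\[
Q_0(t):=a(\cos t)+\ii\sin t\;b(\cos t)
\]
is within $\eta$ of $e^{\ii\chi}$ on $J'$. By Chebyshev's bound on the growth of polynomials, $|Q_0|\le\eta^{-C}$ on $\mathbb R$.

Take an interval lying strictly between $\cos J$ and $\cos J'$, and let $v$ be a Bernstein polynomial on $[-1,1]$ of its indicator function. Then $0\le v\le1$. By Hoeffding's inequality, degree $\mathcal O(\log(1/\eta))$ suffices for $v\ge1-\eta$ on $\cos J$ and $v\le\eta^{C}$ on $[-1,1]\setminus\cos J'$. Now $Q:=Q_0\,v(\cos t)/(1+\eta)$ has the required bounds. Its coefficients are real because $Q(-t)=\overline{Q(t)}$.

For $\chi=w\sin t$, the Fourier coefficients of $e^{\ii\chi}$ are real. Shifting the contour shows that the $l$-th one has modulus at most $e^{|w|\sinh1-|l|}$. In this case we let $Q$ be a partial sum of degree $\mathcal O(|w|+\log(1/\eta))$, divided by $1+\eta$.

Let $G(t)\in SU(2)$ be the product given by Proposition~\ref{prop:qsp}. A difference of two matrices in $SU(2)$ is a multiple of a unitary, so on $J$
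\[
\|G-e^{\ii\chi X}\|^2=\big\|(G-e^{\ii\chi X})\ket+\big\|^2=2-2\re(e^{-\ii\chi}Q)\le6\eta=(\delta/3)^2 .
\]
Finally,
\[
e^{\ii\chi Z}=e^{-\ii\pi X/4}\,R_Z(\tfrac\pi2)\,e^{\ii\chi X}\,R_Z(-\tfrac\pi2)\,e^{\ii\pi X/4}.
\]
Apply the construction to the three functions $-\pi/4$, $\chi$ and $\pi/4$.
\end{proof}

The next proof converts a transition probability of a sweep into a phase and then extracts its linear term by numerical differentiation. A similar combination is used for gradient estimation in \cite{GAW}, with ancilla qubits. We avoid them because the products in Lemma~\ref{lem:phase} are compatible with conjugation by an unknown $R_Z$ gate, a property also exploited in \cite{RCC}.

\begin{proposition}\label{prop:core}
Let $\gamma$ be real-valued and analytic near $[-\rho_1,\rho_1]$. For every $\bN\in\mathbb N^d$ and $\epsilon\in(0,\frac12]$ there is a word $G_T$ of length $\mathcal O_{\gamma,\rho_1}(\fn\log^3(\fn/\epsilon))$ such that
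\[
\big\|G_T(\bx)-e^{\ii\gamma(T(\bx))Z}\big\|\le\epsilon
\]
for all $\bx\in\mathbb R^d$ and all $T\in\cP_\bN$ with $\|T\|_\infty\le\rho_1$.
\end{proposition}

\begin{proof}
Fix $T$ and $\bx$. None of the choices made below depends on them.

\emph{Step 1: a scalar signal.} Put $V(\tau):=S^+_{\tau T}(\bx)R_Y(\pi/6)$, extended to complex $\tau$ by Lemma~\ref{lem:sweep}. For $\Lambda|\tau|\le\frac12$ we have $\|V(\tau)-V(0)\|\le2\Lambda|\tau|$. Let $r:=c/\Lambda$ with a small absolute constant $c$. Then
\[
t(\tau):=2\arccos\bra0V(\tau)^{-1}ZV(\tau)\ket0
\]
is holomorphic near the disc $|\tau|\le r$ and satisfies $|t(\tau)-\pi/3|\le\pi/6$ there. In particular, $s(\tau):=\sin t(\tau)$ satisfies $|s|\le2$ on this disc. As $T$ is real, $A_1=\ii T(\bx)Y$. So $V(\tau)=R_Y(\pi/6-2\tau T(\bx))+\mathcal O(\tau^2)$, which gives
\begin{equation}\label{eq:der}
t'(0)=-4T(\bx),\qquad s'(0)=-2T(\bx).
\end{equation}

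\emph{Step 2: a rotation about a known axis.} Let $\tau\in[-r,r]$. Then $t(\tau)\in J:=[\pi/6,\pi/2]$, and Euler's decomposition reads $V(\tau)=R_Z(\alpha)R_X(t(\tau)/2)R_Z(\beta)$ for some real $\alpha,\beta$. Therefore
\begin{equation}\label{eq:echo}
R_Z(\pi)V(\tau)^{-1}R_Z(-\pi)V(\tau)=R_Z(-\beta)R_X(t(\tau))R_Z(\beta).
\end{equation}
The left-hand side is a word of length $\mathcal O(\fn)$. Take $\Phi$ from Lemma~\ref{lem:phase} for $\chi=w\sin t$, and substitute this word for each factor $R_X(t)$. The other factors commute with $R_Z(\beta)$, so the result is $R_Z(-\beta)\Phi(t(\tau))R_Z(\beta)$. The matrix $e^{\ii ws(\tau)Z}$ also commutes with $R_Z(\beta)$. We have thus found a word of length $\mathcal O\big(\fn(|w|+\log(1/\delta))\big)$ within $\delta$ of $e^{\ii ws(\tau)Z}$.

\emph{Step 3: differentiation.} M.~Riesz's formula \cite[Chapter~X, \S3]{Zyg} states that every trigonometric polynomial $q$ of degree at most $m$ satisfies
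\[
q'(0)=\sum_{l=1}^{2m}\lambda_lq(\vartheta_l),\qquad\vartheta_l:=\frac{(2l-1)\pi}{2m},\qquad\lambda_l:=\frac{(-1)^{l+1}}{4m\sin^2(\vartheta_l/2)},
\]
and that $\sum_l|\lambda_l|=m$. Put $\tau_l:=\frac r2\sin\vartheta_l$ and $w_l:=\lambda_l/(4r)$. The Taylor polynomial $s_m$ of $s$ of degree $m$ is within $2^{1-m}$ of $s$ on $[-r/2,r/2]$. Applying the formula to $q(\vartheta)=s_m(\frac r2\sin\vartheta)$ and using \eqref{eq:der}, we get
\[
\Big|\sum_{l=1}^{2m}w_ls(\tau_l)+\frac{T(\bx)}4\Big|\le\frac{m}{4r}\,2^{1-m}.
\]
Given $\eta\in(0,\frac12]$, choose $m=\mathcal O(\log(\Lambda/\eta))$ such that the right-hand side is at most $\eta/2$. Multiply the $2m$ words of Step~2 for $(\tau,w)=(\tau_l,w_l)$ and $\delta=\eta/(4m)$. Errors add in products of unitaries, so the result is within $\eta$ of $e^{-\ii T(\bx)Z/4}=R_Z(T(\bx)/2)$. Its length is
\[
\mathcal O\big(\fn\,(m\Lambda+m\log(m/\eta))\big)=\mathcal O\big(\fn\log^2(\fn/\eta)\big).
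\]

\emph{Step 4: applying $\gamma$.} Multiplying by constant gates on both sides gives a word within $\eta$ of $R_X(\pi/3+T(\bx)/2)$. Apply Lemma~\ref{lem:phase} with $\delta=\epsilon/2$ to $\chi(t):=\gamma(2t-2\pi/3)$ on the interval $|t-\pi/3|\le\rho_1/2$. This gives a product of $\ell=\mathcal O(\log(1/\epsilon))$ factors. Substitute our word, with $\eta:=\epsilon/(2\ell)$, for each $R_X(t)$.
\end{proof}

\subsection{Error bound by the linear QNN}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We use the notation of Section~\ref{sec:net}.

\emph{The network.} Let $0=\bm_0\prec\bm_1\prec\dots\prec\bm_\nu$ be the last $\nu+1$ elements of $\Gamma_\bN$, where $\nu=(\fn-1)/2$. Put $P_l:=P(\widehat H(\bm_l))$ and $D_l:=R_Z((\bm_l-\bm_{l-1})\cdot\bx)$. Each $D_l$ is an upload or its inverse. Since $\widehat H(\bn)=0$ for $\bn\preceq0$,
\[
S^+_H=D_1^{-1}P_1\cdots D_\nu^{-1}P_\nu\,R_Z(\bm_\nu\cdot\bx),\qquad S^-_H=R_Z(-\bm_\nu\cdot\bx)\,P_\nu D_\nu\cdots P_1D_1 .
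\]
The gates $R_Z(\pm\bm_\nu\cdot\bx)$ commute with $e^{-\ii\psi Z}$ and cancel in \eqref{eq:model}. Hence
\[
W_T=e^{\ii gY/2}\,e^{\ii\psi Z/2}\,\big(D_1^{-1}P_1\cdots D_\nu^{-1}P_\nu\big)\,e^{-\ii\psi Z}\,\big(P_\nu D_\nu\cdots P_1D_1\big)\,e^{\ii\psi Z/2}\,e^{\ii gY/2}.
\]
By Lemma~\ref{lem:words}, each bracket is a diagonal QNN of depth $\nu$.

Up to a constant conjugation, each of the five exponentials has the form $e^{\ii\gamma(T_0)Z}$ with $\gamma$ analytic near $[-\rho_1,\rho_1]$. For $\psi$ this holds because the argument of $\arccos$ in \eqref{eq:data} lies in $(0,\frac12]$. The frequencies of $T_0$ lie in $\Gamma_{(2M,N_2,\dots,N_d)}$, which has at most $3\fn M/N_1$ elements. Replace each exponential by the word of Proposition~\ref{prop:core} for this box, with accuracy $\epsilon/5$. By Lemma~\ref{lem:words}, we obtain a diagonal QNN $U_T$, defined for all $T\in\cP_\bN$, of depth at most
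\[
2\nu+C\,\fn\,\frac M{N_1}\log^3\frac\fn\epsilon .
\]
It satisfies $\|U_T(\bx)-W_T(\bx)\|\le\epsilon$ whenever $\|T_0\|_\infty\le\rho_1$.

\emph{Reduction to small $h$.} The de la Vall\'ee Poussin operator has norm at most $3$ and fixes the functions of degree at most $M$ in $x_1$. So $\|h\|_\infty\le4E_M(T)$. By Lemma~\ref{lem:sweep}(i),
\[
\xi:=\Lambda\|H\|_\infty\le4\kappa\Lambda^2E_M(T).
\]
If $\xi>\frac12$ or $\|h\|_\infty>\rho_1-\rho$, then $(\log\fn)^4E_M(T)^2\ge c(\rho)$. In that case \eqref{eq:poly} holds for large $C$, because $\|T-F_T\|_\infty\le2$. We may therefore assume $\xi\le\frac12$ and $\|T_0\|_\infty\le\rho_1$.

\emph{The output.} By Lemma~\ref{lem:sweep}(ii), both sweeps are within $2\xi^2$ of $I+H\sigma-\overline H\sigma^\dagger$. Conjugation by $e^{\pm\ii\psi Z/2}$ multiplies $\sigma$ by $e^{\pm\ii\psi}$. The five middle factors of \eqref{eq:model} thus multiply to
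\[
\big(e^{\ii\psi Z/2}S^+_He^{-\ii\psi Z/2}\big)\big(e^{-\ii\psi Z/2}S^-_He^{\ii\psi Z/2}\big)=I+2\cos\psi\,\big(H\sigma-\overline H\sigma^\dagger\big)+\mathcal O(\xi^2).
\]
We evaluate this matrix between
\[
\bra0e^{\ii gY/2}=\big(\cos\tfrac g2,\ \sin\tfrac g2\big)\qquad\text{and}\qquad e^{\ii gY/2}\ket0=\big(\cos\tfrac g2,\ -\sin\tfrac g2\big)^\top .
\]
The matrices $I$, $\sigma$ and $\sigma^\dagger$ give $\cos g$, $-\frac12\sin g$ and $\frac12\sin g$, respectively. Moreover, $H+\overline H=-\kappa h$, because $h$ is real, $\widehat h(0)=0$, and $\bn\succ0$ is equivalent to $-\bn\prec0$. Since $\kappa\cos\psi\sin g=1$ by \eqref{eq:data}, we conclude that
\[
\bra0W_T\ket0=\cos g-\cos\psi\,\sin g\,(H+\overline H)+\mathcal O(\xi^2)=T_0+h+\mathcal O(\xi^2)=T+\mathcal O(\xi^2).
\]
As $\xi^2\le C(\log\fn)^4E_M(T)^2$, this proves \eqref{eq:poly}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:uni} and~\ref{thm:multi}}\label{sec:proof2}

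\subsection{The inequalities of Favard and Jackson}

We recall two classical results on $C_{2\pi}(\mathbb R)$.

\begin{proposition}[Favard, Akhiezer and Krein; see {\cite[Chapter~7]{DL}}]\label{prop:favard}
For $k,N\in\mathbb N$ there is a real Fourier multiplier $\mathcal F_N$ with values in $\cP_N$ such that
\[
\|f-\mathcal F_Nf\|_\infty\le\mathcal K_kR\,(N+1)^{-k}
\]
whenever $f^{(k-1)}$ is $R$-Lipschitz. There is a function $f_N$ of this kind with $E_N(f_N)=\|f_N\|_\infty=\mathcal K_kR\,(N+1)^{-k}$.
\end{proposition}

\begin{proposition}[Jackson; see {\cite[Chapter~4]{Lor}} and {\cite[Section~5]{NST}}]\label{prop:jackson}
For $K\in\mathbb N_0$ and $N\in\mathbb N$ there is a real Fourier multiplier $\mathcal T_{N,K}$ of norm at most $2^{K+1}-1$, whose values have degree at most $\lceil\frac{K+3}2\rceil\lfloor\frac N2\rfloor$, with the following property. For every $K$-times continuously differentiable $f$, both $\|f-\mathcal T_{N,K}f\|_\infty$ and $E_N(f)$ are at most $C_KN^{-K}\omega_1(f^{(K)},1/N)$.
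\end{proposition}

\subsection{Error bounds by linear QNNs}

In both proofs, Theorem~\ref{thm:poly} is applied with $\rho_1$ in place of $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
(i) Apply Theorem~\ref{thm:poly} with
\[
N:=\Big\lfloor\frac L2\Big(1-\frac A{\log L}\Big)\Big\rfloor,\qquad M:=\Big\lceil\frac L{\log^4L}\Big\rceil,\qquad\epsilon:=L^{-2k}.
\]
The depth is at most $2N+CL/\log L$, with $C$ independent of $A$. This is at most $L$ once $A\ge C$. For $f\in\mathcal W^k_1(R,\rho)$, feed the network with $T:=\mathcal F_Nf$. By Proposition~\ref{prop:favard}, for large $L$ we have $\|T\|_\infty\le\rho_1$ and
\[
E_M(T)\le\|f-T\|_\infty+E_M(f)\le2\mathcal K_kRM^{-k}.
\]
The error is therefore at most $\mathcal K_kR(N+1)^{-k}+CL^{-2k}(\log L)^{8k+4}$, which gives (i).

(ii) Let $N:=\lfloor L/2\rfloor$ and $f:=f_N$, which lies in $\mathcal W^k_1(R,\rho)$ for large $L$. The nonzero entries of an upload are $e^{\pm\ii x/2}$. If the number of uploads is even, the real part of $\lambda\bra0U\ket0$ lies in $\cP_N$, so the error is at least $E_N(f)$. If it is odd, the output changes sign under $x\mapsto x+2\pi$, so the error is at least $\|f\|_\infty$. Both quantities equal $\mathcal K_kR(N+1)^{-k}$, and $N+1\le(L+2)/2$.
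\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $T$ be obtained from $f$ by applying $\mathcal T_{N_j,K_j}$ in $x_j$ for every $j$. Then $T\in\cP_{(L_1,\dots,L_d)}$. Telescoping over the variables and using Proposition~\ref{prop:jackson} gives $\|f-T\|_\infty\le C\Omega(f)$.

Feed $T$ into the network of Theorem~\ref{thm:poly} for the degrees $(L_1,\dots,L_d)$, with $M:=\lceil L_1/\log^4\mathfrak l\rceil$ and $\epsilon:=\frac12\mathfrak l^{-p}$. Since $N_1$ is the largest of the $N_j$, we have $L_1\ge c\,\mathfrak l^{1/d}$. Hence $M/L_1\le C/\log^4\mathfrak l$, and the depth is as claimed.

If $\|T\|_\infty>\rho_1$, then $\Omega(f)\ge c$ and \eqref{eq:multi} is trivial. Otherwise, apply Proposition~\ref{prop:jackson} in $x_1$, together with $\omega_1(\cdot,\lambda\delta)\le(1+\lambda)\omega_1(\cdot,\delta)$, to get
\[
E_M(T)\le\|f-T\|_\infty+E_M(f)\le C\Big(1+\frac{N_1}M\Big)^{K_1+1}\Omega(f)\le C(\log\mathfrak l)^{4K_1+4}\,\Omega(f).
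\]
Now \eqref{eq:multi} follows from \eqref{eq:poly}.

For the last statement, take $K_j=k-1$, $p=k$ and $N_j=N=\lfloor cL^{1/d}\rfloor$, with $c$ so small that the depth is at most $L$. On $\mathcal W^k_d(R,\rho)$ we have $\Omega(f)\le dRN^{-k}$, so \eqref{eq:multi} gives the error $\mathcal O(L^{-k/d})$.

Conversely, take any linear QNN of depth at most $L$. Let $N$ be the least integer with $(2N+1)^d>2L+3$. The linear parts of the at most $2L+3$ angles all vanish on some nonzero $T\in\cP_{(N,\dots,N)}$. Normalize it so that $\|T\|_\infty=\min\{\rho,RN^{-k}\}$. By Bernstein's inequality, $\pm T\in\mathcal W^k_d(R,\rho)$. Since $F_T=F_{-T}$, one of these two targets has error at least $\|T\|_\infty\ge cL^{-k/d}$.
\end{proof}

\end{document}
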